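# Tight Bounds on Random Features for Distribution-Free Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random features are needed to approximate a class that mini-batch stochastic gradient descent (bSGD) learns under every input distribution. For $T$ steps, $p$ parameters and gradient precision $c$, Karchmer and Malach (2025) stated that $\mathrm{poly}(Tp/c)$ features suffice for most targets. We show that this statement is false and replace it with sharp bounds.

If the features may depend on the input distribution, then $(2Tp)^{O(\log(1/\epsilon)/c)}$ of them approximate *every* target to error $\epsilon$. The exponent is optimal in both $\epsilon$ and $c$. If they may not, the worst-case number at constant error is $(T/c)^{\Theta(p)}$.

We also obtain an exponential separation between distribution-free statistical query learning and dimension complexity. The previous separation was quasi-polynomial and concerned exact representation. Ours holds at error $0.49$, and a version of it holds under the uniform distribution.

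## 1 Introduction

Gradient descent can adapt its features to the data, while a linear method must fix them in advance. How much is this freedom worth? The classical examples of an advantage rely on a helpful input distribution. It is therefore natural to suspect that the advantage disappears for *distribution-free* learners, which must succeed however the inputs are drawn.

Karchmer and Malach (2025) formulated this suspicion as a theorem. It says that if bSGD learns a class $\mathcal F$ distribution-free, then for each prior on $\mathcal F$, a single distribution over feature maps of polynomial dimension approximates most targets under all input distributions.

**This work, in brief.** We keep their hypothesis and find the strongest conclusion of this kind that it supports. The answer depends on whether the features are chosen before or after the input distribution $\rho$. In both cases they are chosen before the target.

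> At constant precision, polynomially many features tailored to $\rho$ approximate every target of a distribution-free gradient method. Without knowledge of $\rho$, or at inverse-polynomial precision, exponentially many can be necessary.

**Why the result matters.** Distribution-free learning does have a price, and we can measure it. A method designed for one input distribution can learn a class that needs $p^{\Omega(1/c^2)}$ features under that distribution. A distribution-free method cannot go beyond exponent $O(1/c)$.

This is far from a collapse to linear learning. We give a class on $N$ points that four steps of bSGD learn distribution-free, with $p$ and $1/c$ polylogarithmic in $N$. For this class a linear method needs $\Omega(N)$ features to reach error $0.49$ on uniform inputs.

**The main theorem, quantitatively.** The table gives the number of features needed. The upper bounds hold for all targets, and the lower bounds hold even if the features need serve only one percent of them.

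| Features chosen | Upper bound | Lower bound |
|---|---|---|
| knowing $\rho$ | $(2Tp)^{O(\log(1/\epsilon)/c)}$ | $p^{\Omega(\log(1/\epsilon)/c)}$, already for $T=4$ |
| without knowing $\rho$ | $O(\log\frac1\epsilon)\,(5T/c)^p$ | $(T/c)^{\Omega(p)}$, already for $\epsilon=0.49$ |

**Techniques and additional results.**

- For the first upper bound, a feature is a product of $O(\log(1/\epsilon)/c)$ functions read off from runs of bSGD on random labels. A density increment argument shows that such products correlate with every target.
- For the lower bounds, each target has random labels on a set $S_u$ and is negative elsewhere. A few statistics of *any* distribution on $S_u$ either narrow $u$ down to a short list or show that the distribution is concentrated on a few points.
- To reach the bound $(T/c)^{\Omega(p)}$, we simulate the resulting learner by a bounded smooth model that stores many query answers in each parameter.

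## 2 Related Work

Dimension complexity was studied by Ben-David et al. (2002). Its probabilistic and distribution-dependent versions are due to Kamath et al. (2020), and its average version to Karchmer and Malach (2025).

Feldman et al. (2026) asked whether distribution-free learning, by statistical queries (SQ) or by SGD, forces low dimension complexity. Patel (2026) answered the SQ question negatively with a quasi-polynomial gap for a class of DNFs. Barzilai (2026) learned that class with a two-layer ReLU network in time $R$, against dimension complexity $R^{\Omega((\log R)^{1/3})}$. These are the closest results that we know of.

Both of their lower bounds concern exact representation, so neither contradicts Karchmer and Malach. Our gaps are exponential, survive approximation and averaging, and are matched by upper bounds. On the other hand, their class is explicit and their learners are computationally efficient, which we do not claim for ours.

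Several of our ingredients have precedents.

- Counting sign patterns to bound dimension goes back to Alon et al. (1985) and Ben-David et al. (2002). Hatami et al. (2022) applied it to relabelled point–line incidences, and that construction was our starting point.
- Our first set system combines Valiant's (1984) elimination rule with the rectangle structure of disjointness (Babai et al., 1986). Our second subsamples lattice points and hyperplanes, in the spirit of Brass and Knauer (2003).
- Running a learner against a reference distribution is standard in SQ theory (Feldman, 2017). Products of tests appear in the dense model theorem (Reingold et al., 2008). The minimax step is that of the hard-core lemma (Impagliazzo, 1995).
- Simulating queries with gradients and a clock is due to Abbe et al. (2021).

## 3 Technical Overview and Theorem Statements

Throughout, $X$ is finite and $\mathcal F\subseteq\{\pm1\}^X$. For a measure $\nu$ on $X$ we write $\nu(\psi)=\sum_x\nu(x)\psi(x)$. We set $\mathrm{sign}(0)=+1$, and $\mathrm{unif}$ denotes the uniform distribution on $X$.

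### 3.1 Learning Paradigms

**Mini-batch stochastic gradient descent.** We use the model of Abbe et al. (2021), as adopted by Karchmer and Malach. A $\mathrm{bSGD}(T,c,b,p)$ method consists of a differentiable model $h_w:X\to[-1,1]$ with $w\in\mathbb R^p$, a distribution for $w^{(0)}$, and a step size $\gamma$. Any fixed convention may be used at points of non-differentiability.

Each of the $T$ steps draws $b$ fresh examples $(x,f(x))$ with $x\sim\rho$. The gradients of $\frac12(h_w(x)-f(x))^2$ are clipped entrywise to $[-1,1]$ and averaged. The update is $w^{(t+1)}=w^{(t)}-\gamma g_t$, where $g_t\in(c\mathbb Z)^p$ is any vector within $3c/4$ of this average in each entry. Here $0<c\le1$.

**Definition 3.1.** The class $\mathcal F$ is *$(T,c,p)$-learnable* if some $\mathrm{bSGD}(T,c,b,p)$ method with $bc^2\ge128\ln(20Tp)$ satisfies
$$\mathbb E\Big[\sup\ \rho\big(\tfrac12(h_{w^{(T)}}-f)^2\big)\Big]\le\tfrac1{10}\qquad\text{for all }f\in\mathcal F\text{ and all }\rho .$$
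The supremum ranges over legal roundings. The expectation is over the initialization and the batches.

This is the hypothesis of Karchmer and Malach, with the constant in the batch condition made explicit.

**Statistical queries.** A query $\chi:X\times\{\pm1\}\to[-1,1]$ of tolerance $\tau$ returns an arbitrary number within $\tau$ of $\mathbb E_{x\sim\rho}\,\chi(x,f(x))$.

**Linear learning with random features.** For $\phi:X\to\mathbb R^d$ let
$$e(\phi;f,\rho)=\min_{v\in\mathbb R^d}\Pr_{x\sim\rho}[\mathrm{sign}\langle v,\phi(x)\rangle\ne f(x)].$$

**Definition 3.2.** Let $\mu$ be a prior on $\mathcal F$. Each quantity below is the least $d\ge1$ for which some distribution over maps $\phi:X\to\mathbb R^d$ has the stated property.

- $\mathrm{dc}_\epsilon(\mathcal F)$: for all $f\in\mathcal F$ and all $\rho$, $\ \mathbb E_\phi\, e(\phi;f,\rho)\le\epsilon$.
- $\mathrm{adc}_{\epsilon,\delta}(\mu)$: $\ \Pr_{f\sim\mu}[\forall\rho:\ \mathbb E_\phi\, e(\phi;f,\rho)\le\epsilon]\ge1-\delta$.
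- $\mathrm{dc}^\rho_\epsilon(\mathcal F)$ and $\mathrm{adc}^\rho_{\epsilon,\delta}(\mu)$: the same properties for one fixed $\rho$.

Exact dimension complexity is $\mathrm{dc}=\mathrm{dc}_0$. The definitions give
$$\mathrm{adc}^\rho_{\epsilon,\delta}\le\mathrm{adc}_{\epsilon,\delta}\le\mathrm{dc}_\epsilon\le\mathrm{dc}\le|X|\qquad\text{and}\qquad\mathrm{adc}^\rho_{\epsilon,\delta}\le\mathrm{dc}^\rho_\epsilon .$$

### 3.2 Main Theorem Statement

**Theorem 3.3 (Main theorem).** *There is an absolute constant $C$ such that the following hold for all $0<\epsilon\le0.49$.*

*Every $(T,c,p)$-learnable class $\mathcal F$ satisfies:*

**(a)** $\ \mathrm{dc}^\rho_\epsilon(\mathcal F)\le(2Tp)^{C\ln(1/\epsilon)/c}$ *for every $\rho$;*

**(b)** $\ \mathrm{dc}_\epsilon(\mathcal F)\le\lceil8\ln(1/\epsilon)\rceil\,(5T/c)^p$.

*Conversely, let $T\ge4$ and $c\le1/C$.*

**(c)** *If $p\ge(\ln(1/\epsilon)/c)^C$, some $(T,c,p)$-learnable class has a prior $\mu$ with*
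$$\mathrm{adc}^{\mathrm{unif}}_{\epsilon,\,0.99}(\mu)\ge p^{\ln(1/\epsilon)/(Cc)}.$$

**(d)** *If $p\ge C$, some $(T,c,p)$-learnable class has a prior $\mu$ with*
$$\mathrm{adc}_{0.49,\,0.99}(\mu)\ge(T/c)^{p/C}.$$

*The models in (c) and (d) are smooth, start at $w=0$, and work with every batch size $b\ge Cp\ln(T/c)/c^2$.*

Up to the constant in the exponent, (d) matches (b) at constant error, and (c) matches (a) whenever $T\le p^{O(1)}$.

**A note on the earlier theorem.** Theorem 3.3 of Karchmer and Malach asserts $\mathrm{adc}_{\epsilon,\delta}(\mu)\le\mathrm{poly}(Tp/c^2)$ for small constants $\epsilon,\delta$. Part (d) contradicts this with $T$ and $c$ constant.

The difficulty appears in their boosting step. It draws features using reweighted distributions that depend on $\rho$ and on the target, whereas $\mathrm{adc}$ requires the feature distribution to be fixed before either is known. Part (c) shows that allowing dependence on $\rho$ does not repair the statement. Part (a) shows that it does so at constant precision, and then no prior is needed.

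### 3.3 Technical Tools

Besides the Hoeffding and Chernoff bounds, we use two tools.

**Theorem 3.4 (Warren, 1968; in this form, Goldberg and Jerrum, 1995).** *Any $M\ge n$ real polynomials of degree at most $k$ in $n$ variables take at most $(8ekM/n)^n$ sign patterns in $\{-,0,+\}^M$.*

**Lemma 3.5 (Voting).** *Let $\Phi$ be a random finite list of functions $X\to[-1,1]$, and let $\mathcal P$ be a compact convex set of distributions on $X$. Suppose that*
$$\mathbb E_\Phi\max_{h\in\Phi}|\rho'(fh)|>\lambda>0\qquad\text{for all }\rho'\in\mathcal P .$$
*Then there is a rule $\Phi\mapsto h_\Phi\in\mathrm{conv}(\pm\Phi)$ such that $\Gamma=\mathbb E\,h_\Phi$ satisfies $\rho'(f\Gamma)\ge\lambda$ for all $\rho'\in\mathcal P$. If $f(x)\Gamma(x)\ge\lambda$, then the sum of $n$ independent copies of $h_\Phi$ misclassifies $x$ with probability at most $e^{-n\lambda^2/2}$.*

*Proof.* The functions $\Gamma$ arising from measurable rules form a bounded convex set. By hypothesis and compactness, $\min_{\rho'}\sup_\Gamma\rho'(f\Gamma)>\lambda$. The minimax theorem gives the first claim, and Hoeffding's inequality gives the second. ∎

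### 3.4 Separations Between Learning and Dimension Complexity

The following statements are proved in Appendix D. In each, $C$ is a sufficiently large absolute constant.

**Corollary 3.6 (Exponential separation for SQ learning).** *For $\tau\le1/C$ and $m\ge C$, some class is learnable distribution-free to classification error $0.03$ with $m$ queries of tolerance $\tau$, asked in two rounds, and has a prior $\mu$ with*
$$\mathrm{dc}\ge\mathrm{adc}_{0.49,\,0.99}(\mu)\ge(1/\tau)^{m/C}.$$

Such a class has SQ dimension $\mathrm{poly}(m/\tau)$ (Blum et al., 1994). The corollary therefore also refutes the polynomial bound on $\mathrm{adc}$ in terms of SQ dimension stated in Theorem 4.1 of Karchmer and Malach.

**Corollary 3.7 (Linear dimension on uniform inputs).** *For infinitely many $N$, some class on $N$ points is $(4,c,p)$-learnable with $p,\,1/c\le(\log N)^{O(1)}$ and has a prior $\mu$ with $\mathrm{adc}^{\mathrm{unif}}_{0.49,\,0.99}(\mu)=\Omega(N)$.*

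The last statement shows that Theorem 3.3(a) fails without the distribution-free hypothesis.

**Proposition 3.8.** *For $c\le1/C$ and $p\ge c^{-C}$, some class is learned under the uniform distribution to loss $1/10$ by one bSGD step with $p$ parameters and precision $c$, and has a prior $\mu$ with $\mathrm{adc}^{\mathrm{unif}}_{0.2,\,0.99}(\mu)\ge p^{1/(Cc^2)}$.*

## 4 Modular Proof of Theorem 3.3

We derive the main theorem from five standalone statements, which are proved in the appendices. The first two give part (a).

Call $\mathcal F$ *$(\beta,\tau)$-witnessed* if every distribution $\sigma$ on $X$ has an associated distribution $\mathcal Q_\sigma$ over functions $X\to[-1,1]$ with the following property. For all $f\in\mathcal F$ and all distributions $\nu_{+1}$ on $f^{-1}(+1)$ and $\nu_{-1}$ on $f^{-1}(-1)$,
$$\Pr_{\psi\sim\mathcal Q_\sigma}\Big[\max_{y=\pm1}\nu_y(\psi)\ge\sigma(\psi)+\tau\Big]\ge\beta .$$
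A function $\psi$ satisfying the inner inequality is a *witness*.

**Lemma 4.1.** *A $(T,c,p)$-learnable class is $\big(\frac1{12Tp},\frac c8\big)$-witnessed.*

**Theorem 4.2.** *If $\mathcal F$ is $(\beta,\tau)$-witnessed with $0<\beta,\tau\le1$, then $\mathrm{dc}^\rho_\epsilon(\mathcal F)\le(2/\beta)^{O(\ln(1/\epsilon)/\tau)}$ for every $\rho$ and every $0<\epsilon\le1/2$.*

For the lower bounds, a *set system* is a family $(S_u)_{u\in U}$ of subsets of $X$ with $|U|=|X|=N$. A class $\{f_u\}_{u\in U}$ is *subordinate* to it if each $f_u$ equals $-1$ outside $S_u$. The prior $\mu$ is always the law of $f_u$ for uniform $u$.

**Lemma 4.3 (Random labels).** *There is an absolute constant $a_0>0$ with the following property. Suppose $|S_u|\ge D$ for all $u$, and form a subordinate class by giving each $f_u$ independent uniform signs on $S_u$. With probability at least $1-2^{-N}$,*
$$\mathrm{adc}_{0.49,\,0.99}(\mu)>a_0D,\qquad\text{and}\qquad\mathrm{adc}^{\mathrm{unif}}_{\epsilon,\,0.99}(\mu)>a_0D\ \text{ for all }\epsilon\le0.498\,D/N .$$

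Call a set system *$(m,\tau,t)$-decodable* if there are functions $\psi_1,\dots,\psi_m:X\to[-1,1]$ and a decoder that behaves as follows. Let $u\in U$, and let $\nu$ be any nonnegative measure on $S_u$ of mass at most $1$. Given only estimates of the numbers $\nu(\psi_j)$, each accurate to $\tau$, the decoder returns one of two things:

- a list of at most $t$ indices that contains $u$; or
- a set $Y$ of at most $t$ points with $\nu(X\setminus Y)\le0.01$.

**Lemma 4.4 (Learning).** *Let $\mathcal F$ be subordinate to an $(m,\tau,t)$-decodable system. Let $\ell\ge1$ be an integer, put $G=\lceil t/\ell\rceil$, and assume $G\tau\le0.01$.*

*(i) $\mathcal F$ is learnable distribution-free to classification error $0.03$ by one round of $m$ queries and a second round of at most $G2^\ell$ queries, all of tolerance $\tau$.*

*(ii) Suppose $\tau=2c$ with $c\le10^{-3}$, and put $B=2\lfloor1/c\rfloor+3$. Let $J\ge0$ and $P\ge1$ be integers with*
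$$m\le(J+1)P,\qquad T\ge4B^J,\qquad p\ge2+2P+2G2^\ell .$$
*Then $\mathcal F$ is $(T,c,p)$-learnable by a smooth model started at $0$, with any $b\ge Cp\ln(T/c)/c^2$.*

**Theorem 4.5 (Decodable systems).** *There is an absolute constant $C_1\ge10^4$ such that the following hold for $\tau\le1/C_1$.*

*(i) Let $\alpha=5000\tau$, and let $k\ge1$ and $q\ge C_1k/\alpha$ be integers. Put $m=q^4$ and $N=q^k$. There is an $(m,\tau,\lceil64\ln(m)/\alpha\rceil)$-decodable system on $N$ points with $|S_u|\ge0.999(1-\alpha)^kN$ for all $u$.*

*(ii) For every $n\ge1$ there is a $(1024n,\tau,1024)$-decodable system with $|S_u|\ge\frac12\tau^{-n/10}$ for all $u$.*

*Proof of Theorem 3.3.* **(a)** Combine Lemma 4.1 and Theorem 4.2.

**(b)** Every run ends at $w^{(0)}+\gamma cz$ for some $z\in\mathbb Z^p$ with $\|z\|_\infty\le2T/c$. Let $\Phi$ list the models at these at most $(5T/c)^p$ points. This list depends only on $w^{(0)}$.

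Fix $f$ and $\rho$, and let $h\in\Phi$ be the output when gradients are rounded to the nearest multiple of $c$. By Cauchy–Schwarz, $\mathbb E\,\rho(fh)\ge1-\sqrt{1/5}>1/2$. Apply Lemma 3.5 with $\lambda=1/2$ and with $\mathcal P$ the set of all distributions. Point masses give $f(x)\Gamma(x)\ge1/2$ for all $x$. Hence $\lceil8\ln(1/\epsilon)\rceil$ independent copies of $\Phi$ suffice.

**(c)** Set $\tau=2c$, $\alpha=5000\tau$ and $k=\lfloor\ln(1/\epsilon)/(200\alpha)\rfloor$. Let $q$ be the largest power of two with $q^5\le p$. For large $C$ we have $k\ge1$ and $q\ge C_1k/\alpha$, so Theorem 4.5(i) applies.

In Lemma 4.4(ii) take $\ell=\log_2m$, $J=0$ and $P=m$. Then $G\le64\ln2/\alpha+2\le47/\alpha$, so $G\tau\le0.01$. Also $2+2P+2G2^\ell\le100m/\alpha\le q^5\le p$. Thus every subordinate class is $(T,c,p)$-learnable.

Put $D=0.999(1-\alpha)^kN$. We have $(1-\alpha)^k\ge e^{-2\alpha k}\ge\epsilon^{0.01}$ and $\epsilon^{0.99}\le0.49^{0.99}<0.494$. Therefore $\epsilon\le0.498D/N$. Lemma 4.3 gives a subordinate class with
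$$\mathrm{adc}^{\mathrm{unif}}_{\epsilon,\,0.99}(\mu)>a_0D\ge0.999\,a_0(q/2)^k=p^{\Omega(\ln(1/\epsilon)/c)} .$$

**(d)** Set $\tau=2c$, and let $J$ be maximal with $4B^J\le T$. Then
$$B^{J+1}\ge\max\{T/4,\,1/c\}\ge(T/c)^{1/3}.$$
Take $P=\lfloor p/4\rfloor$, $n=\lfloor(J+1)P/1024\rfloor$, and the system of Theorem 4.5(ii). For large $C$, Lemma 4.4(ii) applies with $\ell=1$, so every subordinate class is $(T,c,p)$-learnable. By Lemma 4.3, one of them has
$$\mathrm{adc}_{0.49,\,0.99}(\mu)>\tfrac{a_0}2(2c)^{-n/10}=B^{\Omega((J+1)p)}=(T/c)^{\Omega(p)} .\qquad∎$$

## 5 Outline of the Remaining Proofs

- **Step 1 (Appendix A).** Suppose no gradient coordinate, and not the final model, distinguishes either label class from a reference distribution. Then bSGD can be made to act as if the labels were noise, and it fails. So witnesses exist. Reweighting by a witness either exposes a correlation with the target or multiplies a density ratio by $1+\Omega(c)$. That ratio never exceeds $2/\epsilon$, which gives the exponent $\log(1/\epsilon)/c$.
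- **Step 2 (Appendix B).** The statistics of a measure on $S_u$ determine a set of plausible indices and a set of plausible points. In our two systems these sets cannot both be large. Meanwhile, random labels on the sets $S_u$ carry more information than a low-dimensional embedding can hold.
- **Step 3 (Appendix C).** The iterates of bSGD lie on a lattice, where the value and gradient of a smooth model can be prescribed freely. This lets us program the decoder into the model.

## 6 Conclusion

Distribution-free bSGD can always be replaced by polynomially many random features when the precision is constant and the features may depend on the input distribution. Neither condition can be dropped.

**Practical implications.** Success under every input distribution does not, by itself, imply that a small linear model could do the same job. Our lower bounds use purpose-built differentiable models, as the bSGD framework allows. We leave open whether standard architectures show an exponential gap.

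## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

## References

- Abbe, E., Kamath, P., Malach, E., Sandon, C., Srebro, N. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- Alon, N., Frankl, P., Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
- Babai, L., Frankl, P., Simon, J. Complexity classes in communication complexity theory. FOCS, 1986.
- Barzilai, D. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- Ben-David, S., Eiron, N., Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- Brass, P., Knauer, C. On counting point-hyperplane incidences. Computational Geometry, 2003.
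- Feldman, V. A general characterization of the statistical query complexity. COLT, 2017.
- Feldman, V., Kamath, P., Srebro, N. Invited open problem: Is the power of deep learning over linear models inherently distribution dependent? COLT, 2026.
- Goldberg, P., Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- Hatami, H., Hatami, P., Pires, W., Tao, R., Zhao, R. Lower bound methods for sign-rank and their limitations. RANDOM, 2022.
- Impagliazzo, R. Hard-core distributions for somewhat hard problems. FOCS, 1995.
- Kamath, P., Montasser, O., Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT, 2020.
- Karchmer, A., Malach, E. The power of random features and the limits of distribution-free gradient descent. ICML, 2025. arXiv:2505.10423.
- Patel, S. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
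- Reingold, O., Trevisan, L., Tulsiani, M., Vadhan, S. Dense subsets of pseudorandom sets. FOCS, 2008.
- Valiant, L. A theory of the learnable. Communications of the ACM, 1984.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.

## A Proof of the Upper Bound

### A.1 Witnesses from gradients: proof of Lemma 4.1

Fix $\sigma$ and put $\tau=c/8$. Let $\mathcal D_0$ draw $x\sim\sigma$ together with an independent uniform label $y$.

Draw $w^{(0)}$ and define the *reference run* as follows. At each step it takes the expected clipped gradient under $\mathcal D_0$ and rounds each entry to the nearest multiple of $c$. Let $\chi_{t,i}(x,y)$ be entry $i$ of the clipped gradient at the $t$-th reference iterate, and let $h$ be the final model. Define $\mathcal Q_\sigma$ to output a uniform member of the list
$$\pm\chi_{t,i}(\cdot,+1),\quad\pm\chi_{t,i}(\cdot,-1),\quad\pm h\qquad(0\le t<T,\ 1\le i\le p).$$
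The list has $4Tp+2\le6Tp$ entries. It suffices to show that it contains a witness with probability at least $1/2$.

Given $f$ and $\nu_{\pm1}$, let $\mathcal D$ be the law of $(x,f(x))$ for $x\sim\frac12(\nu_{+1}+\nu_{-1})$. Fix a value of $w^{(0)}$ whose list has no witness. The list is closed under negation, so $|\nu_y(\psi)-\sigma(\psi)|<c/8$ for all its members $\psi$ and both $y$. Averaging over $y$ gives
$$|\mathbb E_{\mathcal D}\chi_{t,i}-\mathbb E_{\mathcal D_0}\chi_{t,i}|<c/8 .$$

The functions $\chi_{t,i}$ do not depend on the batches. By Hoeffding's inequality, with probability at least $1-2Tp\,e^{-bc^2/128}\ge0.9$, the mean of every $\chi_{t,i}$ on batch $t$ is within $c/8$ of $\mathbb E_{\mathcal D}\chi_{t,i}$. Since $c/2+c/8+c/8=3c/4$, the reference run is then a legal run on these batches.

Its output satisfies $\mathbb E_{\mathcal D}[yh(x)]=\frac12(\nu_{+1}(h)-\nu_{-1}(h))<1/8$. By Jensen's inequality its loss is at least $\frac12(7/8)^2>1/3$. Definition 3.1 now gives
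$$\Pr[\text{no witness}]\cdot0.9\cdot\tfrac13\le\tfrac1{10},$$
so the list has no witness with probability at most $1/3$. ∎

### A.2 Product features: proof of Theorem 4.2

Put
$$K=2/\epsilon,\qquad L=\lceil8\ln(K)/\tau\rceil,\qquad\theta=3^{-L}\tau/32 .$$
Since $\ln(1+\tau/4)>\tau/8$, we have $(1+\tau/4)^L>K$.

Start with $R_0\equiv1$. For $t=0,\dots,L-1$ define
$$\sigma_t(x)=\frac{\rho(x)R_t(x)}{\rho(R_t)},\qquad\psi_t\sim\mathcal Q_{\sigma_t},\qquad R_{t+1}=R_t\cdot\frac{2+\psi_t}3 .$$
Then $3^{-L}\le R_t\le1$. The random feature $R$ is $R_t$ for a uniform $t\in\{0,\dots,L\}$. Its law does not depend on the target.

**Claim.** *For every $f\in\mathcal F$ and every distribution $\rho'$ with $\rho'\le K\rho$ pointwise,*
$$\mathbb E\,|\rho'(fR)|\ge\frac{\theta\beta^L}{L+1}.$$

*Proof.* Call $t$ *correlated* if $|\rho'(fR_t)|\ge\theta$. Write $A_t=\rho'(R_t)$ and $A_{t,y}=\rho'(R_t\mathbf 1[f=y])$. Since $A_t\ge3^{-L}$, an uncorrelated $t$ satisfies
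$$\Big(1-\frac\tau{32}\Big)\frac{A_t}2\le A_{t,y}\le\Big(1+\frac\tau{32}\Big)\frac{A_t}2\qquad(y=\pm1).\tag{1}$$
For such a $t$, the distributions $\nu_{t,y}=\rho'R_t\mathbf 1[f=y]/A_{t,y}$ are well defined.

Call step $t<L$ *successful* if $t$ is correlated, or if $\psi_t$ is a witness for $\nu_{t,\pm1}$ against $\sigma_t$. Conditioned on the past, each step succeeds with probability at least $\beta$. So all steps succeed with probability at least $\beta^L$. We show that some $t\le L$ is then correlated, which proves the claim.

Suppose not. Then for each $t<L$ there is a $y$ with $\nu_{t,y}(\psi_t)\ge\sigma_t(\psi_t)+\tau$. Using $2+\sigma_t(\psi_t)\le3$, we get
$$\frac{A_{t+1,y}}{A_{t,y}}=\frac{2+\nu_{t,y}(\psi_t)}3\ge\Big(1+\frac\tau3\Big)\frac{2+\sigma_t(\psi_t)}3=\Big(1+\frac\tau3\Big)\frac{\rho(R_{t+1})}{\rho(R_t)} .$$
Let $\Lambda_t=A_t/\rho(R_t)$. Applying (1) at $t$ and at $t+1$ yields
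$$\Lambda_{t+1}\ge\Big(1+\frac\tau3\Big)\Big(1-\frac\tau{16}\Big)\Lambda_t\ge\Big(1+\frac\tau4\Big)\Lambda_t .$$
As $\Lambda_0=1$, this gives $\Lambda_L>K$, contradicting $\rho'\le K\rho$. ∎

Fix $f$. Apply Lemma 3.5 with $\Phi=(R)$, $\mathcal P=\{\rho':\rho'\le K\rho\}$ and $\lambda=\theta\beta^L/(2L+2)$.

The set $E=\{x:f(x)\Gamma(x)<\lambda\}$ has $\rho(E)<1/K=\epsilon/2$. Otherwise $\rho$ conditioned on $E$ would lie in $\mathcal P$ and violate the lemma. With $d=\lceil2\ln(K)/\lambda^2\rceil$ independent copies of $R$, each point outside $E$ is misclassified with probability at most $\epsilon/2$. The expected error is therefore at most $\epsilon$.

Finally, $L\ge\max\{1/\tau,\ln K\}$ gives $d\le(2/\beta)^{O(L)}$. ∎

## B Hard Classes

### B.1 Random labels: proof of Lemma 4.3

Put $\eta=10^{-3}$ and $a_0=\eta^8/44$. After rounding up we may assume that $D$ is an integer. Let $d=\lfloor a_0D\rfloor$; there is nothing to prove if $d=0$. Before drawing the labels, fix subsets $S'_u\subseteq S_u$ of size $D$.

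Say that $\phi:X\to\mathbb R^d$ *fits* $u$ if some weight vector $v_u$ errs on fewer than $(\frac12-\eta)D$ points of $S'_u$. The $ND$ quantities $\langle v_u,\phi(x)\rangle$, for $x\in S'_u$, are quadratic polynomials in $2Nd\le ND$ variables. By Theorem 3.4 they take at most $(8eD/d)^{2Nd}$ sign patterns.

Fix a pattern and a set of at least $\eta^2N$ indices. By Hoeffding's inequality, the pattern makes fewer than $(\frac12-\eta)D$ errors for each of these indices with probability at most $e^{-2\eta^4ND}$. Hence the probability that some $\phi$ fits at least $\eta^2N$ indices is at most
$$2^N(8eD/d)^{2Nd}e^{-2\eta^4ND}\le2^{-N}(16eD/d)^{2Nd}e^{-2\eta^4ND}\le2^{-N}.$$
The last step uses $\ln z\le\sqrt z$, which gives $d\ln(16eD/d)\le\sqrt{16e\,dD}\le\eta^4D$.

Suppose no such $\phi$ exists, and take any distribution over maps of dimension at most $d$. By Markov's inequality, all but an $\eta$ fraction of the indices $u$ are fitted with probability at most $\eta$. For these $u$, the expected minimum number of errors on $S'_u$ is at least
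$$(1-\eta)(\tfrac12-\eta)D>0.498D .$$
The expected error thus exceeds $0.498$ under the uniform distribution on $S'_u$, and exceeds $0.498D/N$ under the uniform distribution on $X$. Since $\eta<0.01$, both claims follow. ∎

### B.2 A system from disjointness: proof of Theorem 4.5(i)

**Construction.** Let $U=X=[N]$, and make all of the following choices independently. For each $x$, form $V_x\subseteq[m]$ by including each element with probability $\alpha$. For each $u$, let $K_u$ be the set of values of $k$ uniform draws from $[m]$. Put
$$S_u=\{x:V_x\cap K_u=\emptyset\},\qquad\psi_j(x)=\mathbf 1[j\in V_x].$$

**The sets are large.** Given $K_u$, the size $|S_u|$ is binomial with mean at least $(1-\alpha)^kN\ge(q/2)^k\ge\sqrt N$. By the Chernoff bound, the required estimate fails for some $u$ with probability at most $N\exp(-10^{-6}\sqrt N/2)$. This is below $1/4$ for large $C_1$.

**The lists are short.** Put $s=\lceil16\ln(N)/\alpha\rceil$ and $t=\lceil64\ln(m)/\alpha\rceil$. Then $s\le32\ln(N)/\alpha\le q^2$ and $N^t\ge m^{2s}$. For a fixed $Z\subseteq[m]$ of size $s$,
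$$\Pr[K_u\subseteq Z]=(s/m)^k\le N^{-2},\qquad\Pr\big[|V_x\cap Z|\le\alpha s/2\big]\le e^{-\alpha s/8}\le N^{-2}.$$
So each of the sets
$$I(Z)=\{u:K_u\subseteq Z\},\qquad Y(Z)=\{x:|V_x\cap Z|\le\alpha s/2\}$$
has more than $t$ members with probability at most $N^t N^{-2t}\le m^{-2s}$. There are at most $m^s$ choices of $Z$, so the total failure probability is at most $2m^{-s}<1/4$. Fix an outcome in which all the sets are large and all the lists are short.

**Decoding.** Given estimates $e_j$ of $\nu(\psi_j)$, let $Z_0=\{j:e_j\le\tau\}$. Since $\nu$ is supported on $S_u$, we have $K_u\subseteq Z_0$.

If $|Z_0|\le s$, extend $Z_0$ to a set $Z$ of size $s$ and return $I(Z)$, which contains $u$.

Otherwise choose $Z\subseteq Z_0$ of size $s$ and return $Y(Z)$. Every $j\in Z$ has $\nu(\psi_j)\le2\tau$, so $\sum_x\nu(x)|V_x\cap Z|\le2\tau s$. Markov's inequality gives $\nu(X\setminus Y(Z))\le4\tau/\alpha<0.01$. ∎

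### B.3 A system from orthogonality: proof of Theorem 4.5(ii)

**Construction.** Put $r=32$, $q=\lfloor(800r^3\tau)^{-1/4}\rfloor$ and $Q=2q+1$. For large $C_1$ we have $Q\ge\max\{\tau^{-1/5},2^{72}\}$. Let $A=\{-q,\dots,q\}^r$ and $N=Q^{3n}$.

Give each of $N$ indices $u$ and each of $N$ points $x$ an independent uniform string in $A^n$, written $(u_1,\dots,u_n)$ and $(x_1,\dots,x_n)$. Put
$$S_u=\{x:\langle u_i,x_i\rangle=0\text{ for all }i\},\qquad\psi_{i,j,j'}(x)=x_{i,j}\,x_{i,j'}/q^2 .$$
There are $r^2n=1024n$ such functions.

**The sets are large.** Fix $u_i$. On $\{0,\dots,q\}^r$, the map $z\mapsto\langle u_i,z\rangle$ takes at most $2rq^2+1\le16Q^2$ values. So some fibre has at least $(Q/2)^r/(16Q^2)$ points. Subtracting one point of this fibre from each of its points produces that many vectors of $A$ orthogonal to $u_i$.

Hence $\Pr_{x_i}[\langle u_i,x_i\rangle=0]\ge2^{-36}Q^{-2}$. Given the string of $u$, the size $|S_u|$ is binomial with mean at least $(2^{-36}Q)^n\ge Q^{n/2}$. All the sets therefore have size at least $\frac12Q^{n/2}\ge\frac12\tau^{-n/10}$, except with probability $N\exp(-Q^{n/2}/8)<1/4$.

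**The lists are short.** Consider tuples $V=(V_1,\dots,V_n)$ of subspaces of $\mathbb R^r$, each spanned by vectors of $A$. There are at most $Q^{r^2n}$ such tuples. Define
$$\mathrm{List}(V)=\begin{cases}\{u:u_i\in V_i\text{ for all }i\}&\text{if }\sum_i\dim V_i\le16n,\\ \{x:x_i\perp V_i\text{ for at least }3n/4\text{ values of }i\}&\text{otherwise.}\end{cases}$$

A subspace of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $Q^j$ points of $A$. In the first case, a given $u$ is therefore listed with probability at most $Q^{-16n}$. In the second case, any collection of at least $3n/4$ of the subspaces has total dimension at least $8n$. A given $x$ is then listed with probability at most $2^nQ^{-8n}\le Q^{-7n}$.

In both cases the list has more than $r^2$ members with probability at most $(NQ^{-7n})^{r^2}=Q^{-4r^2n}$. A union bound over $V$ leaves failure probability below $1/4$. Fix an outcome in which all the sets are large and all the lists are short.

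**Decoding.** For $v\in A$, the given estimates determine $\sum_x\nu(x)\langle v,x_i\rangle^2$ up to an error of
$$\Delta=r^2q^4\tau\le\frac1{800r}.$$
Let $V_i$ be the span of those $v\in A$ whose estimate is at most $\Delta$, and return $\mathrm{List}(V)$.

The true value for $v=u_i$ is zero, so $u_i\in V_i$. This settles the first case.

For the second case, choose a basis of $V_i$ among the spanning vectors. Each basis vector $v$ has true value at most $2\Delta$. Inner products are integers, so $\nu\{x:\langle v,x_i\rangle\ne0\}\le2\Delta$. Thus $\nu\{x:x_i\not\perp V_i\}\le2r\Delta\le1/400$. By Markov's inequality, the points that fail for more than $n/4$ values of $i$ have mass at most $0.01$. ∎

## C Proof of Lemma 4.4

### C.1 The two-round learner

Let $f_u$ be the target, and let $\nu$ be the restriction of $\rho$ to $f_u^{-1}(+1)\subseteq S_u$. The first round asks the queries $\psi_j(x)\mathbf 1[y=+1]$ and runs the decoder on the answers.

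If the decoder returns indices, query the error of each of the at most $t\le G2^\ell$ candidates, and output the one with the smallest estimate. Its error is at most $2\tau\le0.02$.

If the decoder returns points $Y$, split $Y$ into at most $G$ groups of size at most $\ell$. For each labelling of each group, query the probability that $x$ lies in the group and is mislabelled. Use the labelling with the smallest estimate in each group, and predict $-1$ outside $Y$. The error is at most $2\tau G+0.01\le0.03$. This proves (i).

### C.2 Programming a bounded model

Take $\gamma=1/c$ and $w^{(0)}=0$, so that all iterates lie in $\mathbb Z^p$. Put $\kappa=c/8$. To each $z\in\mathbb Z^p$ we assign one of two kinds of instruction. Each kind specifies a value $v_z(x)$ and a gradient $\xi_z(x)$.

- $\mathrm{Halt}(h)$, for $h:X\to\{\pm1\}$, specifies $v_z=(1-\kappa)h$ and $\xi_z=0$.
- $\mathrm{Ask}(y_0,\psi)$, for $y_0\in\{\pm1\}$ and $\psi:X\to[-1,1]^p$, specifies $v_z\equiv-(1-\kappa)y_0$ and $\xi_z=y_0\psi/(2-\kappa)$.

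Let $\omega$ be a smooth function that equals $1$ near the origin and vanishes outside the ball of radius $1/3$. The model
$$h_w(x)=\tanh\Bigg(\sum_{z\in\mathbb Z^p}\omega(w-z)\Big[\operatorname{artanh}v_z(x)+\frac{\langle\xi_z(x),w-z\rangle}{1-v_z(x)^2}\Big]\Bigg)$$
is smooth and takes values in $(-1,1)$. It has the specified value and gradient at every lattice point.

At a Halt point the run stays put. At an Ask point, the negative loss gradient on $(x,y)$ equals $\psi(x)$ if $y=y_0$, and equals $-\kappa\psi(x)/(2-\kappa)$ otherwise. No clipping occurs.

Call the batches *good* if, in each of them, the following empirical means are within $c/8$ of their expectations: the frequency of the label $+1$, and every gradient entry at every lattice point with $\|z\|_\infty\le2T/c$. By Hoeffding's inequality, the batches fail to be good with probability at most
$$2T\big(p(5T/c)^p+1\big)e^{-bc^2/128}\le0.01 .$$
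For good batches, an Ask step has the following effects under every legal rounding.

1. **Query.** Coordinate $i$ moves by an integer $a_i$ with
$$\big|ca_i-\mathbb E[\psi_i(x)\mathbf 1[y=y_0]]\big|\le3c/4+c/8+\kappa=c .$$
In particular, $|a_i|\le(B-1)/2$.
2. **Rest.** If $\psi_i\equiv0$, then coordinate $i$ does not move.
3. **Unit move.** Suppose $\hat\pi\ge0.01$ is within $c$ of $\Pr[y=y_0]$, and $\psi_i\equiv\pm c/\hat\pi$. The batch mean of the negative gradient is then $\pm c$ up to relative error $(5c/4)/\hat\pi\le1/8$. Its only legal rounding is $\pm c$, so coordinate $i$ moves by exactly $\pm1$.

### C.3 The program

We use one label coordinate $z_1$, one clock, $P$ scratch coordinates, $P$ accumulators, and $2G2^\ell$ test coordinates. A coordinate rests unless stated otherwise. Lattice points not covered below receive $\mathrm{Halt}(-1)$. Assume that the batches are good.

**Start.** At the origin, query $\Pr[y=+1]$ into $z_1$. At every other point put $\hat\pi=cz_1$. Halt with the constant $-1$ if $\hat\pi<0.01$, and with the constant $+1$ if $\hat\pi>0.99$.

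The run can remain at the origin only if $\Pr[y=+1]\le c$, and the model there equals that of $\mathrm{Halt}(-1)$. In all these cases the classification error is at most $0.01+c$.

In the remaining case, $\hat\pi$ and $1-\hat\pi$ allow unit moves with either value of $y_0$. Every later Ask step adds $1$ to the clock, so the instruction at a point can depend on the time as well as on the stored values.

**First round.** Split the $m$ queries into groups $0,\dots,J$ of size at most $P$. For each $j=0,\dots,J-1$, do the following.

1. In one step, query group $j$ into the scratch coordinates, obtaining integers $a_{i,j}$.
2. In $B^{j+1}$ steps, add $B^ja_{i,j}$ to accumulator $i$. This is done by a unit move in each of the first $B^j|a_{i,j}|$ of these steps.
3. In $B$ steps, return the scratch coordinates to zero by unit moves.

Then query group $J$ into the scratch coordinates. Accumulator $i$ now holds $\sum_{j<J}B^ja_{i,j}$. This sum determines the $a_{i,j}$, because $|a_{i,j}|\le(B-1)/2$. The current lattice point therefore determines all first-round answers, and hence the second-round queries.

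**Second round.** In one step, ask $\chi(\cdot,+1)$ with $y_0=+1$ for all second-round queries $\chi$. In another step, ask $\chi(\cdot,-1)$ with $y_0=-1$. Each answer goes into its own test coordinate. Adding the two answers for $\chi$ estimates it within $2c=\tau$. At the resulting point, halt with the hypothesis of Section C.1.

**Accounting.** The number of steps is
$$4+\sum_{j<J}(1+B^{j+1}+B)\le4B^J\le T .$$
For good batches the squared loss is at most $2\cdot0.03+\kappa^2/2$ under every rounding. It is always at most $2$. Its expected supremum is thus at most $0.08+\kappa^2/2<1/10$. This proves (ii). ∎

## D Proofs of the Separations

*Proof of Corollary 3.6.* Take the system of Theorem 4.5(ii) with $n=\lfloor m/1024\rfloor-2$. With $\ell=1$, Lemma 4.4(i) uses at most $1024n+2048\le m$ queries. Lemma 4.3 gives the lower bound $\frac{a_0}2\tau^{-n/10}=(1/\tau)^{\Omega(m)}$. ∎

*Proof of Corollary 3.7.* In the proof of Theorem 3.3(c), take $\epsilon=0.49$, $T=4$ and $p=\lceil c^{-C}\rceil$, and let $c\to0$. Then $D\ge0.99N$ and $\log N=k\log q=\Omega(1/c)$. ∎

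*Proof of Proposition 3.8.* Let $k$ be the largest odd integer at most $10^{-4}c^{-2}$. Put $q=\lfloor p/k\rfloor\ge\sqrt p$, $U=[q]^k$ and $N=q^k$. Give each of $N$ points $x$ independent uniform signs $x_{ij}$, for $i\in[k]$ and $j\in[q]$. Put
$$S_u=\Big\{x:\sum_ix_{i,u_i}>0\Big\},$$
and draw the labels as in Lemma 4.3.

Let $W$ be a sum of $k$ independent uniform signs. From $\mathbb EW^2=k$ and $\mathbb EW^4\le3k^2$, Hölder's inequality gives $\mathbb E|W|\ge\sqrt{k/3}$.

For fixed $u,i,j$, the variables $x_{ij}\mathbf 1[f_u(x)=+1]$ are independent across $x$. Their mean is $\mathbb E|W|/(4k)\ge10c$ if $j=u_i$, and $0$ otherwise. Since $N\ge p^{k/2}$, Hoeffding's inequality and a union bound show that with probability at least $3/4$, all of their averages over $X$ are within $c$ of these means and all $|S_u|\ge0.45N$.

Fix such an outcome for which the conclusion of Lemma 4.3 also holds, with $D=0.45N$. Then
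$$\mathrm{adc}^{\mathrm{unif}}_{0.2,\,0.99}(\mu)>0.45\,a_0q^k=p^{\Omega(1/c^2)} .$$

For the learner, use the model and batch size of Section C.2. At the origin place $\mathrm{Ask}(+1,\psi)$ with $\psi_{ij}(x)=x_{ij}$, and let any unused coordinates rest. For uniform inputs and a good batch, coordinate $(i,j)$ moves by at least $8$ if $j=u_i$, and by at most $2$ otherwise. The new lattice point is nonzero and determines $u$, so we place $\mathrm{Halt}(f_u)$ there. The expected loss is at most $\kappa^2/2+0.02<1/10$. ∎
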